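\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Frequentist validity of smallest Bayesian tolerance regions,\\ without a stability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and van der Vaart proved that a Bayesian tolerance region has the right frequentist level in large samples, provided that it stabilizes after rescaling. We remove this assumption for regions of smallest size. In smooth parametric models, under conditions on the problem with known parameter, the Bernstein--von Mises property gives the nominal level at Lebesgue almost every parameter. This holds in any dimension, also if the volume is minimized over all measurable sets. We give necessary and sufficient conditions for the nominal level at or near a given parameter, and show that the level can tend to zero at exceptional parameters. We apply the results to normal predictions and to the Dirichlet process prior.
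\end{abstract}

\section{Introduction}

A \emph{tolerance region} is a set, computed from past data, that should hold a given fraction of future observations. Manufacturers use such regions to set and check specifications. A $(\delta,\alpha)$-tolerance region holds a fraction $1-\delta$ with probability $1-\alpha$. This probability is classically taken over repeated samples. In the Bayesian version, due to Aitchison \cite{Ait}, it is a posterior probability. The Bayesian region needs only the posterior distribution, and its size can be minimized for the data at hand. Our subject is whether the result of this minimization also has frequentist level $1-\alpha$.

The closest earlier work is by Chen and van der Vaart \cite{CV}. Their Theorem~5.1 gives the correct asymptotic level under two assumptions. The first is the Bernstein--von Mises theorem in total variation. The second is a \emph{stability condition}: the set of parameters for which the region has sufficient content, centered at an estimator and blown up by $\sqrt n$, must be asymptotically deterministic. They verify this for the shortest interval for a univariate normal variable with unknown mean and variance, and remark that a condition of this kind seems unavoidable in general. Miller \cite{Mil} makes a similar assumption for general credible sets.

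Further results on frequentist validity mostly concern intervals. Matching priors were derived in \cite{MR} for one-sided limits, in \cite{PMO} for two-sided intervals, and in \cite{OM} for balanced random effects models. More recently, \cite{CPS} constructed intervals from the Dirichlet process, combining one-sided limits by Bonferroni's inequality, and \cite{PRS} proved validity of intervals from a Gibbs posterior whose learning rate is calibrated by the bootstrap. Consistency of optimization under posterior probability constraints is studied in \cite{JHR}. Frequentist regions of asymptotically minimal volume appear in \cite{CP,DEM}.

The stability condition concerns the fine behaviour of the solution of a random optimization problem, which is rarely explicit and may range over all measurable sets. It cannot simply be deleted, even for smallest regions. We exhibit a regular normal model in which the level of the shortest Bayesian interval tends to zero at one parameter value.

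In this paper we prove that such parameter values are rare. In smooth parametric models smallest Bayesian regions have asymptotic level $1-\alpha$ outside a Lebesgue null set, which does not depend on the data model, the prior or $\alpha$ (Theorem~\ref{ThmMain}). We assume a weak Bernstein--von Mises theorem, and otherwise only conditions on the problem with known parameter. We also study the two ways in which the level can go wrong. If the optimal region for known parameter is not unique, we compute the limiting level exactly, also in nonparametric models (Theorem~\ref{ThmLimit}). If it is unique and its size is twice differentiable in the parameter, the level is correct along all local sequences if and only if this size has nonzero gradient or zero Hessian (Corollary~\ref{CorIff}). Along the way we obtain efficiency among frequentist regions and an equation for matching priors. For regions that are not smallest, we show that convergence to a nondegenerate limit can take the place of stability (Theorem~\ref{ThmLoss}).

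Several ideas come from earlier work. Approximating the rescaled parameter sets by half spaces is the method of \cite{CV}. Gaussian suprema over minimum volume sets belong to the theory of generalized quantiles \cite{EM,Pol}. That posterior and bootstrap inference can fail for nondifferentiable functionals is known from \cite{Dum,KMPV}. The device of averaging the level against a smooth function, which leads to a divergence, is due to Stein \cite{Ste} and Woodroofe \cite{Woo}.

\section{Definitions and setup}\label{SecSetup}

The data $X_n$ have law $P_{n,\theta}$, and an independent future variable $Z$ has law $Q_\theta$. We write $\theta$ for the true parameter, $\vartheta\in\Theta$ for a generic one, and $\Pi_n$ for the posterior distribution. The map $\vartheta\mapsto Q_\vartheta$ need not be injective, so that $\vartheta$ may include nuisance parameters. We fix $\alpha,\delta\in(0,1)$ and denote the upper $\alpha$-quantile of the standard normal distribution by $\xi_\alpha$. Real statistics are assumed measurable, and weak convergence in function spaces is understood as in \cite{VW}.

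\subsection{Smallest Bayesian regions}

Let $\cC$ be a class of measurable sets in the sample space of $Z$, and let $\lambda:\cC\to\RR$ measure their size. For $R\in\cC$ put $G_R=\{\vartheta: Q_\vartheta(R)\ge1-\delta\}$. A region $\R_n=\R_n(X_n)\in\cC$ is a \emph{Bayesian $(\delta,\alpha)$-tolerance region} if
\begin{equation}\label{EqBayes}
\Pi_n(G_{\R_n})\ge1-\alpha .
\end{equation}
Its \emph{frequentist level} is
$$L_n(\theta)=\Pr_\theta\bigl(Q_\theta(\R_n)\ge1-\delta\bigr).$$
Let $s_n$ be the infimum of the sizes of the sets in $\cC$ that satisfy \eqref{EqBayes}. We call a Bayesian region \emph{smallest} if $\eta_n:=n\bigl(\lambda(\R_n)-s_n\bigr)\to0$ in probability. Thus an exact minimizer need not exist, and ties may be broken in any way. Except in Theorem~\ref{ThmLoss}, $\R_n$ denotes a smallest Bayesian region.

\subsection{Oracle regions}

The problem with known parameter is described by the functions
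$$v(\vartheta)=\inf\{\lambda(R): Q_\vartheta(R)\ge1-\delta\},\qquad m(\vartheta,s)=\sup\{Q_\vartheta(R):\lambda(R)\le s\},$$
where $R$ ranges over $\cC$. The sets that attain $v(\vartheta)$ are the \emph{oracle regions}, and $\cO_\vartheta$ is their collection, which we assume nonempty at $\theta$. We compare sets by $\rho(R,R')=\mu(R\triangle R')$, for a measure $\mu$ that dominates $Q_\theta$. Condition (A) at $\theta$ has two parts.
\begin{itemize}
\item[(A1)] If $\limsup\lambda(R_j)\le v(\theta)$ and $\liminf Q_\theta(R_j)\ge1-\delta$, then $\rho(R_j,\cO_\theta)\to0$.
\item[(A2)] For every $R\in\cO_\theta$ there are sets $R^t\in\cC$, for $t$ near $0$, with $\lambda(R^t)\le v(\theta)+t$ and $\rho(R^t,R)\to0$ as $t\to0$, such that $Q_\theta(R^t)>1-\delta$ for $t>0$ and $Q_\theta(R^t)\ge1-\delta-O(|t|)$ for $t<0$.
\end{itemize}

We speak of the \emph{smooth parametric case} if $\Theta\subset\RR^d$ is open, every $\cO_\vartheta$ is nonempty, and $Q_\vartheta$ has a $\mu$-density $q_\vartheta$ such that $\vartheta\mapsto q_\vartheta$ is twice continuously differentiable in $L_1(\mu)$. The gradient $\dot Q_\theta(R)$ and Hessian $\ddot Q_\theta(R)$ of $\vartheta\mapsto Q_\vartheta(R)$ are then bounded and uniformly $\rho$-continuous in $R$, and Taylor expansions hold uniformly in $R$. We call $\theta$ \emph{critical} if $\inf_{R\in\cO_\theta}\|\dot Q_\theta(R)\|=0$. Condition (B) at $\theta$ has three parts.
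\begin{itemize}
\item[(B1)] The oracle region $R_\theta$ is unique up to $\mu$-null sets.
\item[(B2)] For some $\kappa>0$, we have $m(\vartheta,v(\vartheta)+t)=1-\delta+(\kappa+o(1))\,t$ as $(\vartheta,t)\to(\theta,0)$.
\item[(B3)] $\dot Q_\theta(R_\theta)$ and $\ddot Q_\theta(R_\theta)$ are not both zero.
\end{itemize}

Neither condition involves the data or the prior. If $\lambda$ is volume, the densities are positive and jointly continuous, and $\cC$ consists of all Borel sets, convex bodies, ellipsoids, boxes or intervals, then (A) always holds and (B1) implies (B2). This is shown in Lemma~\ref{LemClasses} below. Condition (B3) excludes, for instance, that $Q_\vartheta$ is free of $\vartheta$, when the oracle region is a smallest Bayesian region of level 1.

Critical parameters have a simple description in terms of $v$. First note that (B2) makes $v$ continuous at $\theta$. Indeed $m(\theta,v(\theta)-t)<1-\delta<m(\theta,v(\theta)+t)$ for small $t>0$, and $m(\vartheta,\cdot)\to m(\theta,\cdot)$ uniformly as $\vartheta\to\theta$. Under (A1), (B1) and (B2), sets that attain $m(\theta+u,v(\theta))$ up to $\|u\|^2$ have $Q_\theta$-content at most $1-\delta$ and tend to $R_\theta$ as $u\to0$. Comparing them with $R_\theta$ gives $m(\theta+u,v(\theta))=1-\delta+\dot Q_\theta(R_\theta)^Tu+o(\|u\|)$. By (B2) with $t=v(\theta)-v(\theta+u)$,
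\begin{equation}\label{EqEnvelope}
\nabla v(\theta)=-\dot Q_\theta(R_\theta)/\kappa .
\end{equation}
Hence $\theta$ is then critical if and only if $\nabla v(\theta)=0$. Critical parameters need not be rare: in a location model for $Z$ the minimal volume is constant.

\subsection{Large samples}

In the smooth parametric case we assume that, for estimators $\hat\theta_n$ and a nonsingular matrix $\Sigma=\Sigma_\theta$,
\begin{equation}\label{EqBvM}
\Delta_n:=\sqrt n(\hat\theta_n-\theta)\weak N(0,\Sigma),\qquad
\beta_n:=d_{BL}\Bigl(\Pi_n\bigl(\sqrt n(\vartheta-\hat\theta_n)\in\cdot\,\bigr),N(0,\Sigma)\Bigr)\overset{P}{\to}0 .
\end{equation}
Here $d_{BL}$ is the bounded Lipschitz distance, which is weaker than the total variation distance used in \cite{CV}. Throughout $Y$ denotes a $N(0,\Sigma)$-vector.

For a general parameter set we assume that, for estimators $\hat Q_n$,
\begin{equation}\label{EqBvMGen}
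\begin{gathered}
W_n:=\sqrt n(\hat Q_n-Q_\theta)\weak W\quad\text{in }\ell^\infty(\cC),\\
\bar\beta_n:=\sup_{R\in\cC}d_{BL}\Bigl(\Pi_n\bigl(\sqrt n(Q_\vartheta-\hat Q_n)(R)\in\cdot\,\bigr),N\bigl(0,\sigma^2(R)\bigr)\Bigr)\overset{P}{\to}0,
\end{gathered}
\end{equation}
where $W$ is a tight, centered Gaussian process with uniformly $\rho$-continuous paths and $\sigma^2(R)=\var W(R)$. The function $\sigma$ is then bounded and uniformly $\rho$-continuous. In the smooth parametric case \eqref{EqBvM} implies \eqref{EqBvMGen} by a Taylor expansion, with $\hat Q_n=Q_{\hat\theta_n}$ and $W(R)=\dot Q_\theta(R)^TY$.

Most proofs proceed with the data held fixed. Call a sequence of values of $X_n$, indexed by a subsequence of the integers, \emph{typical with limit $x$} if $(\Delta_n,\beta_n,\eta_n)\to(x,0,0)$ along it. Call it \emph{typical with limit $w$} if $(W_n,\bar\beta_n,\eta_n)\to(w,0,0)$ with $w$ uniformly continuous. The first property implies the second, with $w=\dot Q_\theta^Tx$. By Lemma~\ref{LemTypical}, convergence along typical sequences gives convergence in probability.

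\section{Frequentist justification of smallest regions}\label{SecMain}

We first explain informally why minimizing the size should produce stability. A smallest region is close to an oracle region. At a noncritical parameter the set $G_{\R_n}$ therefore looks, on the scale $n^{-1/2}$, like a half space. Its direction is deterministic unless two oracle regions have gradients that point in different directions, and this would give $v$ a kink. At a critical parameter the linear term disappears, and $G_{\R_n}$ is bounded by a quadric whose position depends on perturbations of $\R_n$ that are invisible to first order. If $v$ is flat to second order, then moving the quadric costs nothing, and minimization centers it at $\hat\theta_n$. Finally, kinks and critical points that are not flat should both be rare.

The following theorem confirms this picture. Its proof rests on results in Sections~\ref{SecGeneral}, \ref{SecUnique} and~\ref{SecLemmas}.

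\begin{theorem}\label{ThmMain}
In the smooth parametric case there exists a Lebesgue null set $N\subset\Theta$, depending only on $(Q_\vartheta)$, $\cC$, $\lambda$ and $\delta$, with the following property. Suppose that $\theta\notin N$ satisfies {\rm(A)}, and also {\rm(B)} if it is critical. Then for every data model and prior for which \eqref{EqBvM} holds at $\theta$, every $\alpha\in(0,1)$, and every sequence of smallest Bayesian $(\delta,\alpha)$-tolerance regions,
$$L_n(\theta)\to1-\alpha .$$
More precisely, there is a deterministic set $H_\theta$ with $\Pr(Y\in H_\theta)=1-\alpha$ such that, with probability tending to one,
\begin{equation}\label{EqStable}
1\{Q_\theta(\R_n)\ge1-\delta\}=1\{\sqrt n(\theta-\hat\theta_n)\in H_\theta\}.
\end{equation}
If $\theta$ is not critical, then $H_\theta=\{y: b^Ty\ge-\xi_\alpha\sqrt{b^T\Sigma b}\}$, where $b=\dot Q_\theta(R)$ for any $R\in\cO_\theta$. If $\theta$ is critical, then $H_\theta=\{y:y^TSy\le\chi_\alpha\}$, where $S=-\ddot Q_\theta(R_\theta)$ and $\chi_\alpha$ is the upper $\alpha$-quantile of $Y^TSY$.
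\end{theorem}

\begin{proof}
Take $N$ from Lemma~\ref{LemNull}. If $\theta\notin N$ is not critical, then by that lemma the gradients of all oracle regions are positive multiples of a single vector $b$. The statistic $\Gamma(W_n)$ in Theorem~\ref{ThmLimit} then equals $b^T\Delta_n/\sqrt{b^T\Sigma b}+o_P(1)$, and that theorem gives \eqref{EqStable}. If $\theta\notin N$ is critical, then the lemma gives $v(\theta+u)-v(\theta)=o(\|u\|^2)$, and \eqref{EqStable} follows from Theorem~\ref{ThmCritical}(i) with $h=0$. In both cases the boundary of $H_\theta$ is a null set, so that $L_n(\theta)\to\Pr(Y\in H_\theta)$.
\end{proof}

Together with Lemma~\ref{LemClasses} this yields the following statement for regions of unrestricted shape.

\begin{corollary}\label{CorAllSets}
Let $Z\in\RR^k$ have a Lebesgue density $q_\vartheta(z)$ that is positive, jointly continuous, and twice continuously differentiable in $L_1$ with respect to $\vartheta$, and suppose that the sets $\{z:q_\vartheta(z)=c\}$ have volume zero. Let $R_\theta=\{q_\theta\ge c_\theta\}$ be the highest density set of content $1-\delta$. Then at almost every $\theta$ where {\rm(B3)} and \eqref{EqBvM} hold, Bayesian $(\delta,\alpha)$-tolerance regions of smallest volume among all Borel sets satisfy $L_n(\theta)\to1-\alpha$.
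\end{corollary}

Here (B3) essentially asks that the highest density set moves with the parameter. To see this, assume the usual margin condition $\lambda\{|q_\vartheta-c_\vartheta|\le\eps\}\le C\eps$ for small $\eps$ and $\vartheta$ near $\theta$. If (B3) fails at $\theta\notin N$, then Lemma~\ref{LemNull} and identity \eqref{EqExcess} below give $\int_{R_\vartheta\triangle R_\theta}|q_\vartheta-c_\vartheta|=o(\|\vartheta-\theta\|^2)$. The margin condition then forces $\lambda(R_\vartheta\triangle R_\theta)=o(\|\vartheta-\theta\|)$.

\subsection{Matching priors}

The representation \eqref{EqStable} also gives the leading term of the error in the level, in the averaged sense of \cite{Ste,Woo}. For $\theta\notin N$ put $\gamma_\theta=\Sigma b/\sqrt{b^T\Sigma b}$ if $\theta$ is not critical, and $\gamma_\theta=0$ if it is.

\begin{corollary}\label{CorMatching}
Suppose that the assumptions of Theorem~\ref{ThmMain} hold at almost every $\theta$, that the prior has a probability density $\pi$, and that \eqref{EqBayes} holds with equality almost surely. Let $\psi$ be bounded and continuously differentiable, with Bayes risk $\E\var(\psi(\vartheta)\mid X_n)=O(1/n)$. Then
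$$\sqrt n\int\bigl(L_n(\theta)-(1-\alpha)\bigr)\psi(\theta)\pi(\theta)\,d\theta\to\phi(\xi_\alpha)\int\nabla\psi(\theta)^T\gamma_\theta\,\pi(\theta)\,d\theta .$$
\end{corollary}

\begin{proof}
Let $\hat\psi_n$ be a posterior median of $\psi(\vartheta)$ and set
$$U_n=\sqrt n\bigl(\psi(\theta)-\hat\psi_n\bigr)\bigl(1\{\theta\in G_{\R_n}\}-(1-\alpha)\bigr).$$
Under the joint law of $(\theta,X_n)$ the second factor has conditional mean zero given $X_n$. Hence the left side of the assertion is $\E U_n$. A median is within one standard deviation of the mean, so $\E U_n^2$ is bounded. For almost every $\theta$, \eqref{EqBvM} gives $\sqrt n(\hat\psi_n-\psi(\theta))=\nabla\psi(\theta)^T\Delta_n+o_P(1)$. By \eqref{EqStable}, given $\theta$,
$$U_n\weak\nabla\psi(\theta)^TY\bigl(1\{Y\in H_\theta\}-(1-\alpha)\bigr).$$
This convergence persists after mixing over $\pi$, and the means converge by uniform integrability. Finally $\E\, Y1\{Y\in H_\theta\}=\phi(\xi_\alpha)\gamma_\theta$.
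\end{proof}

For compactly supported $\psi$ the right side vanishes identically if and only if $\dv(\pi\gamma)=0$ in the sense of distributions. Where \eqref{EqEnvelope} holds and $\nabla v\neq0$, this is Stein's matching equation for posterior quantiles of the scalar $v(\vartheta)$.

\section{General parameter sets}\label{SecGeneral}

In this section $\Theta$ is arbitrary and we assume \eqref{EqBvMGen}. The Kolmogorov distance to a law with bounded density is at most a multiple of the square root of the bounded Lipschitz distance. Therefore, uniformly in $q$ and in $R$ with $\sigma(R)$ bounded away from zero,
\begin{equation}\label{EqKey}
\Pi_n\bigl(Q_\vartheta(R)\ge q\bigr)=\Phi\Bigl(\frac{\sqrt n(Q_\theta(R)-q)+W_n(R)}{\sigma(R)}\Bigr)+O\bigl(\bar\beta_n^{1/2}\bigr).
\end{equation}
We start with arbitrary regions and a general loss function $\ell$, as in Theorem~5.1 of \cite{CV}. The choice $\ell(q)=1\{q\ge1-\delta\}$ gives $(\delta,\alpha)$-regions and $\ell(q)=q$ gives expectation regions.

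\begin{theorem}\label{ThmLoss}
Assume \eqref{EqBvMGen}. Let $\ell:[0,1]\to\RR$ be right continuous with left limits, and let $\R_n\in\cC$ be any regions with $\int\ell(Q_\vartheta(\R_n))\,d\Pi_n(\vartheta)\to1-\alpha$ in probability. Suppose either that $\ell$ is continuous, or that $\rho(\R_n,R)\to0$ in probability for some $R\in\cC$ with $\sigma(R)>0$. Then $\E_\theta\,\ell(Q_\theta(\R_n))\to1-\alpha$.
\end{theorem}

\begin{proof}
By \eqref{EqBvMGen} the posterior law of $Q_\vartheta(\R_n)-Q_\theta(\R_n)$ contracts to zero. For continuous $\ell$ this gives $\ell(Q_\theta(\R_n))\to1-\alpha$ in probability, and hence in mean.

In the second case put $q=Q_\theta(R)$ and write $\ell=\ell_0+c\,1_{[q,1]}$ with $\ell_0$ continuous at $q$. The function $\ell_0$ contributes $\ell_0(q)$ to both limits. If $c\ne0$, then $\Pi_n(Q_\vartheta(\R_n)\ge q)$ tends in probability to a constant $p\in[0,1]$. By \eqref{EqKey}, $\sqrt n(Q_\theta(\R_n)-q)\weak\sigma(R)\Phi^{-1}(p)-W(R)$ in $[-\infty,\infty]$. Thus $\Pr_\theta(Q_\theta(\R_n)\ge q)\to p$ as well.
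\end{proof}

A smallest region need not converge, because the data may select among several oracle regions. The next theorem measures the effect of this selection.

\begin{theorem}\label{ThmLimit}
Assume \eqref{EqBvMGen} and {\rm(A)}, and suppose that $\inf_{R\in\cO_\theta}\sigma(R)>0$. Put $\Gamma(w)=\sup_{R\in\cO_\theta}w(R)/\sigma(R)$. Then smallest Bayesian regions satisfy $1\{Q_\theta(\R_n)\ge1-\delta\}=1\{\Gamma(W_n)\le\xi_\alpha\}$ with probability tending to one, and
$$L_n(\theta)\to\Pr\bigl(\Gamma(W)\le\xi_\alpha\bigr).$$
The limit is $1-\alpha$ if any two of the variables $W(R)/\sigma(R)$, for $R\in\cO_\theta$, are almost surely equal. Otherwise it is strictly smaller.
\end{theorem}

\begin{proof}
Fix a typical sequence with limit $w$. For any sets $R_n$ the posterior law of $Q_\vartheta(R_n)-Q_\theta(R_n)$ contracts to zero. Consequently the sets $R^t$ in (A2) with $t>0$ eventually satisfy \eqref{EqBayes}, so that $\limsup\lambda(\R_n)\le v(\theta)$. For the same reason $\liminf Q_\theta(\R_n)\ge1-\delta$. By (A1), $\rho(\R_n,\cO_\theta)\to0$. Now \eqref{EqBayes} and \eqref{EqKey} give
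\begin{equation}\label{EqLower}
\sqrt n\bigl(Q_\theta(\R_n)-(1-\delta)\bigr)\ge\xi_\alpha\sigma(\R_n)-w(\R_n)+o(1).
\end{equation}

If $\Gamma(w)<\xi_\alpha$, then the right side is eventually positive, by the uniform continuity of $w$ and $\sigma$. Hence $Q_\theta(\R_n)\ge1-\delta$ eventually.

If $\Gamma(w)>\xi_\alpha$, choose $R\in\cO_\theta$ with $w(R)>\xi_\alpha\sigma(R)$ and put $R_n'=R^{-\eps/\sqrt n}$. By (A2) and \eqref{EqKey}, for a constant $C$ free of $\eps$,
$$\liminf\Pi_n(G_{R_n'})\ge\Phi\Bigl(\frac{w(R)-C\eps}{\sigma(R)}\Bigr),$$
which exceeds $1-\alpha$ for small $\eps>0$. Thus eventually $\lambda(\R_n)\le v(\theta)-\eps/\sqrt n+\eta_n/n<v(\theta)$, and then $Q_\theta(\R_n)<1-\delta$ by the definition of $v$.

An almost surely finite supremum of a separable, centered Gaussian process with unit variances has no atoms (\cite{CCK}, Theorem~2.1). So $\Gamma(W)\ne\xi_\alpha$ almost surely. Since $\Gamma$ is continuous, the first two assertions follow from Lemma~\ref{LemTypical}. For the last one, note that two jointly normal, standard normal variables that are not almost surely equal lie on opposite sides of $\xi_\alpha$, in either order, with positive probability.
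\end{proof}

\section{Unique oracle regions}\label{SecUnique}

Throughout this section we are in the smooth parametric case and assume (A), (B) and \eqref{EqBvM} at $\theta$. In the proofs we multiply $\lambda$ by a constant so that $\kappa=1$. To study the level at the nearby parameters $\theta+h/\sqrt n$ we use local asymptotic normality: for every $h\in\RR^d$,
\begin{equation}\label{EqLAN}
\log\frac{dP_{n,\theta+h/\sqrt n}}{dP_{n,\theta}}=h^T\Sigma^{-1}\Delta_n-\tfrac12h^T\Sigma^{-1}h+o_P(1).
\end{equation}
By Le Cam's lemmas (\cite{vdV}, Chapter~6) these laws are then contiguous to $P_{n,\theta}$, and under them $\Delta_n\weak N(h,\Sigma)$.

\subsection{Noncritical parameters}

The first part of the following theorem extends the expansion of the half length in Lemma~5.1 of \cite{CV}. The second part says that no frequentist region is asymptotically smaller.

\begin{theorem}\label{ThmNoncritical}
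Suppose that $\sigma_v^2:=\nabla v(\theta)^T\Sigma\nabla v(\theta)>0$. Then
$$\lambda(\R_n)=v(\hat\theta_n)+\xi_\alpha\sigma_v/\sqrt n+o_P(n^{-1/2}).$$
If \eqref{EqLAN} holds, then $L_n(\theta+h/\sqrt n)\to1-\alpha$ for every $h$. Moreover, any regions $\R_n'\in\cC$ whose level at $\theta+h/\sqrt n$ is at least $1-\alpha-o(1)$ for every $h$ then satisfy, for all $t>0$,
$$\limsup\Pr_\theta\bigl(\lambda(\R_n')\le v(\theta)+t/\sqrt n\bigr)\le\lim\Pr_\theta\bigl(\lambda(\R_n)\le v(\theta)+t/\sqrt n\bigr).$$
\end{theorem}

\begin{proof}
Fix a typical sequence with limit $x$ and put $t_0=\xi_\alpha\sigma_v+\nabla v(\theta)^Tx$. By the first paragraph of the preceding proof and \eqref{EqEnvelope}, $\rho(\R_n,R_\theta)\to0$ and $\liminf\sqrt n(Q_\theta(\R_n)-1+\delta)\ge t_0$. For $t>t_0$, sets that attain $m(\theta,v(\theta)+t/\sqrt n)$ up to $1/n$ tend to $R_\theta$, and eventually satisfy \eqref{EqBayes} by (B2) and \eqref{EqKey}. Hence $\limsup\sqrt n(\lambda(\R_n)-v(\theta))\le t_0$. Since $Q_\theta(\R_n)\le m(\theta,\lambda(\R_n))$, (B2) shows that both sequences converge to $t_0$. This proves the expansion, and also that
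$$\sqrt n\bigl(Q_{\theta+h/\sqrt n}(\R_n)-1+\delta\bigr)=\xi_\alpha\sigma_v+\nabla v(\theta)^T(\Delta_n-h)+o_P(1).$$
The assertion on the level follows by contiguity.

For the last assertion take $t'>t$ and $h=t'\Sigma\nabla v(\theta)/\sigma_v^2$. Eventually $v(\theta+h/\sqrt n)>v(\theta)+t/\sqrt n$, so the event on the left has probability at most $\alpha+o(1)$ under $\theta+h/\sqrt n$. By \eqref{EqLAN} and the Neyman--Pearson lemma its probability under $\theta$ is at most $\Phi(t'/\sigma_v-\xi_\alpha)+o(1)$. As $t'\downarrow t$ this bound tends to the limit on the right.
\end{proof}

\subsection{Critical parameters}

Now suppose that $\theta$ is critical and that, for a symmetric matrix $V$,
\begin{equation}\label{EqV}
v(\theta+u)=v(\theta)+\tfrac12u^TVu+o(\|u\|^2).
\end{equation}
Content and size must then be resolved to order $1/n$. With $S=-\ddot Q_\theta(R_\theta)$, which is nonzero by (B3), define
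\begin{equation}\label{EqKn}
K_n(h)=n\bigl(Q_{\theta+h/\sqrt n}(\R_n)-(1-\delta)\bigr),\qquad p_n(h)=K_n(0)+\sqrt n\,\dot Q_\theta(\R_n)^Th-\tfrac12h^TSh .
\end{equation}
However large the class $\cC$, the optimization reduces in the limit to a finite-dimensional one. For $\kappa=1$ and $M=S-V$, put
\begin{align*}
p_{a,t}(h)&=t-\tfrac12h^TVh-\tfrac12(h-a)^TM(h-a),\qquad a\in\RR^d,\ t\in\RR,\\
t(x)&=\inf\bigl\{t: N(x,\Sigma)(p_{a,t}\ge0)>1-\alpha\text{ for some }a\bigr\},\\
\cP(x)&=\bigl\{p_{a,t}: t\le t(x),\ N(x,\Sigma)(p_{a,t}\ge0)=1-\alpha\bigr\}.
\end{align*}
Lemma~\ref{LemLocal} below shows that $M$ is positive semidefinite and that, along a typical sequence with limit $x$, the functions $K_n$ accumulate only in $\cP(x)$.

\begin{theorem}\label{ThmCritical}
Suppose that $\theta$ is critical and that \eqref{EqV} holds.
\begin{itemize}
\item[\rm(i)] If $V=0$, then $S$ is positive semidefinite and, with $\chi_\alpha$ the upper $\alpha$-quantile of $Y^TSY$,
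$$K_n(h)=\tfrac12\bigl(\chi_\alpha-(h-\Delta_n)^TS(h-\Delta_n)\bigr)+o_P(1),\qquad h\in\RR^d.$$
Hence $L_n(\theta)\to1-\alpha$, and under \eqref{EqLAN} also $L_n(\theta+h/\sqrt n)\to1-\alpha$ for every $h$.
\item[\rm(ii)] If $V\ne0$ and \eqref{EqLAN} holds, then $L_n(\theta+h/\sqrt n)$ fails to converge to $1-\alpha$ for some $h$. If in addition $V$ is negative semidefinite, then $\liminf L_n(\theta+h/\sqrt n)<1-\alpha$ for some $h$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $S=M$ and
$$N(x,\Sigma)(p_{a,t}\ge0)=\Pr\bigl((Y+x-a)^TS(Y+x-a)\le2t\bigr).$$
The choice $a=x$ shows that $t(x)\le\chi_\alpha/2$. After simultaneous diagonalization the quadratic form is $\sum_ic_i(N_i+a_i')^2$, with $c_i>0$ and independent standard normal $N_i$, where all $a_i'$ vanish if and only if $S(x-a)=0$. For $t>0$, conditioning on the other coordinates shows that the probability is strictly decreasing in each $|a_i'|$, a strict form of Anderson's inequality \cite{And}. It is also strictly increasing in $t$. Thus $\cP(x)$ consists of the single polynomial $p_{x,\chi_\alpha/2}$. The expansion follows from Lemmas~\ref{LemLocal} and~\ref{LemTypical}, and implies the assertions on the level.

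(ii) By a linear change of parameter assume $\Sigma=I$, and let $\phi_d$ be the standard normal density on $\RR^d$. By Lemmas~\ref{LemLocal} and~\ref{LemTypical} the coefficients of $p_n$ are bounded in probability and $K_n(h)-p_n(h)=o_P(1)$. Pass to a subsequence along which $(\Delta_n,p_n)$ converges in distribution. Every neighbourhood of a point $(x,p)$ in the support of the limit is eventually hit with probability bounded away from zero. Such a point is therefore the limit along a typical sequence, and hence $p\in\cP(x)$.

Let $g(x,h)$ be the conditional probability, under the limit law, that $p(h)\ge0$ given $x$. By the definition of $\cP(x)$,
\begin{equation}\label{EqMarginal}
\int g(x,x+u)\phi_d(u)\,du=1-\alpha,\qquad\text{a.e. }x .
\end{equation}
By Le Cam's third lemma, under $\theta+h/\sqrt n$ the limit has $x\sim N(h,I)$ and the same conditional law of $p$ given $x$. As $S\ne0$, the zero set of $p$ is a null set, so that by Fubini's theorem the event $p(h)=0$ has probability zero for almost every $h$. For such $h$, along the subsequence,
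$$L_n(\theta+h/\sqrt n)\to L(h):=\int g(x,h)\phi_d(h-x)\,dx .$$

We next determine $g$ far from the origin. Fix $y$ with $Vy\ne0$, put $e=e(y)=Vy/\|Vy\|$, and let $x=ry$ for integers $r\to\infty$. Writing $t=\frac12x^TVx+r\|Vy\|z$, we have
$$\frac{p_{a,t}(x+u)}{r\|Vy\|}=z-e^Tu-\frac{u^TVu+(x+u-a)^TM(x+u-a)}{2r\|Vy\|}.$$
For $a=x$ and fixed $z$, the mass $N(x,I)(p_{a,t}\ge0)$ tends to $\Phi(z)$. So the value of $z$ that corresponds to $t(x)$ is at most $\xi_\alpha+o(1)$. Since $M$ is positive semidefinite, there are $\eps_r\to0$ such that, for all $p\in\cP(x)$,
$$\{u:p(x+u)\ge0\}\subset\{u:e^Tu\le\xi_\alpha+\eps_r(1+\|u\|^2)\}.$$
The left side has normal mass $1-\alpha$, and the right side converges in normal measure to the half space $\{e^Tu\le\xi_\alpha\}$, which has the same mass. Thus the left side converges to this half space too, uniformly in $p$. Consequently, for almost every $y$,
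\begin{equation}\label{EqFar}
\int\bigl|g(ry,ry+u)-1\{e(y)^Tu\le\xi_\alpha\}\bigr|\phi_d(u)\,du\to0 .
\end{equation}

Let $\psi$ be smooth with compact support. By \eqref{EqMarginal} and the substitution $x=ry$, $h=x+u$,
$$r^{1-d}\int\bigl(L(h)-(1-\alpha)\bigr)\psi\Bigl(\frac hr\Bigr)dh=\iint r\Bigl[\psi\Bigl(y+\frac ur\Bigr)-\psi(y)\Bigr]g(ry,ry+u)\phi_d(u)\,du\,dy .$$
The functions $r[\psi(y+u/r)-\psi(y)]$ converge to $u^T\nabla\psi(y)$ in $L_1(\phi_d(u)\,du\,dy)$. By \eqref{EqFar} the right side therefore tends to
\begin{equation}\label{EqDiv}
-\phi(\xi_\alpha)\int\nabla\psi(y)^Te(y)\,dy=\phi(\xi_\alpha)\,\langle\dv e,\psi\rangle,
\end{equation}
where the divergence is taken in the sense of distributions.

Let $\nu_1,\dots,\nu_l$ be the nonzero eigenvalues of $V$, with multiplicity. If $l=1$, then $\dv e$ is $2\operatorname{sign}(\nu_1)$ times surface measure on the hyperplane $\{Vy=0\}$. If $l\ge2$, we use that $\dv e=(\tr V-e^TVe)/\|Vy\|$ on the open set $\{Vy\neq0\}$. At an eigenvector for $\nu_i$ the numerator is $\sum_{j\ne i}\nu_j$. These $l$ sums cannot all vanish, and they are negative if all $\nu_j$ are. So \eqref{EqDiv} is nonzero for some $\psi$, and $L$ is not almost everywhere equal to $1-\alpha$. If $V$ is negative semidefinite, then \eqref{EqDiv} is negative for some $\psi\ge0$, and $L<1-\alpha$ on a set of positive measure.
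\end{proof}

Theorems~\ref{ThmNoncritical} and~\ref{ThmCritical} combine into a criterion in terms of the oracle size alone.

\begin{corollary}\label{CorIff}
In the smooth parametric case assume {\rm(A)}, {\rm(B)}, \eqref{EqBvM} and \eqref{EqLAN}, and let $v$ be twice differentiable at $\theta$. Then smallest Bayesian regions satisfy $L_n(\theta+h/\sqrt n)\to1-\alpha$ for every $h\in\RR^d$ if and only if $\nabla v(\theta)\ne0$ or $\nabla^2v(\theta)=0$.
\end{corollary}

Critical parameters at which (B) fails are not covered by this corollary or by Theorem~\ref{ThmMain}.

\section{Examples}\label{SecExamples}

In all examples $\lambda=\mu$ is Lebesgue measure, and Lemma~\ref{LemClasses} applies. The first two are applications. The last two show that the null set in Theorem~\ref{ThmMain} cannot be dropped.

\begin{example}[Normal predictions]
Let $Q_\vartheta=N_k(\nu(\vartheta),T(\vartheta))$, with $\nu$ and $T$ twice continuously differentiable and $T$ nonsingular. Let $\cC$ consist of all Borel sets of finite volume, all convex bodies or all ellipsoids. The oracle region is the usual ellipsoid, and $v$ is proportional to $\sqrt{\det T}$. Under \eqref{EqBvM} the level tends to $1-\alpha$ at every $\theta$ with $\nabla\det T(\theta)\ne0$, by Theorem~\ref{ThmLimit}. This is the case in any linear mixed model with unknown error variance, balanced or not, and for $k=1$ it recovers Corollary~5.1 of \cite{CV}.

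If $T$ is known, then every $\theta$ is critical with $V=0$, and the half space approximation is not available. The matrix $S$ is a positive multiple of $\dot\nu^TT^{-1}\dot\nu$. Theorem~\ref{ThmCritical}(i) gives the limit $1-\alpha$ whenever the derivative $\dot\nu(\theta)$ is nonzero.
\end{example}

\begin{example}[Dirichlet process]
Let the data be a random sample from the law $Q_\theta$ of $Z$, which has a positive, continuous density on $\RR^k$. Put a Dirichlet process prior on this law, and let $\cC$ be the class of intervals, boxes or ellipsoids. These are Donsker classes. For a Donsker class of sets the posterior process, centered at the empirical measure and scaled by $\sqrt n$, converges conditionally in distribution to the $Q_\theta$-Brownian bridge (\cite{GV}, Theorem~12.2). Thus \eqref{EqBvMGen} holds.

For oracle regions $\sigma^2(R)=\delta(1-\delta)$ and $\var(W(R)-W(R'))=Q_\theta(R\triangle R')$. By Theorem~\ref{ThmLimit} the smallest Bayesian region has asymptotic level $1-\alpha$ if and only if the oracle region is unique, and a strictly smaller level otherwise. In the first case the Bonferroni step in \cite{CPS} is not needed for large samples.
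\end{example}

\begin{example}[Two oracle intervals]
Let $\delta<2/3$, $\alpha<1/2$, and for $|\vartheta|<3\delta/4$ let
$$Q_\vartheta=\bigl(1-\tfrac32\delta\bigr)N(0,1)+\bigl(\tfrac34\delta+\vartheta\bigr)N(a,1)+\bigl(\tfrac34\delta-\vartheta\bigr)N(-a,1).$$
Consider intervals, and $\theta=0$. For a constant $C$ depending only on $\delta$, the interval $[-C,a+C]$ has content at least $1-\delta$. Every oracle interval $R$ is therefore at distance at least $a/2-C$ from one of the points $\pm a$. On the other hand $N(a,1)(R)+N(-a,1)(R)\ge2/3$. For large $a$ it follows that $|\dot Q_0(R)|\ge1/2$, and by symmetry both signs occur. Under \eqref{EqBvM}, Theorem~\ref{ThmLimit} gives $L_n(0)\to1-2\alpha$.
\end{example}

\begin{example}[Level zero]
Let $Q_\vartheta=N(\vartheta,e^{-2\vartheta^2})$ for $|\vartheta|<1$, and assume \eqref{EqBvM} at $\theta=0$. For instance, take a random sample from $Q_\theta$ and the uniform prior. With $\xi=\xi_{\delta/2}$ we have $v(0)=2\xi$, and a Taylor expansion gives
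$$Q_\vartheta[-\xi+t,\xi-t]=1-\delta+\phi(\xi)(\xi\vartheta^2-2t)+o(\vartheta^2+|t|).$$
For $t=\eps/n$ this content is eventually above $1-\delta$, uniformly in $3\eps/\xi\le n\vartheta^2\le C$, for every $C$. The posterior mass of $\{n\vartheta^2<3\eps/\xi\}$ is at most a constant times $\sqrt\eps$, plus $o_P(1)$. For small $\eps$ the interval $[-\xi+\eps/n,\xi-\eps/n]$ therefore satisfies \eqref{EqBayes} with probability tending to one. Then the shortest Bayesian interval is shorter than $v(0)$, with probability tending to one. Hence $L_n(0)\to0$, for all $\alpha$ and $\delta$. At every $\theta\ne0$ where \eqref{EqBvM} holds, the limit is $1-\alpha$.
\end{example}

\section{Auxiliary lemmas}\label{SecLemmas}

\begin{lemma}\label{LemLocal}
In the setting of Theorem~\ref{ThmCritical}, with $\kappa=1$, the matrix $M$ is positive semidefinite. Along every typical sequence with limit $x$, we have $K_n-p_n\to0$ locally uniformly, the coefficients of $p_n$ are bounded, and every limit point of $p_n$ belongs to $\cP(x)$.
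\end{lemma}

\begin{proof}
By (B2) and \eqref{EqV}, for every $t$ and locally uniformly in $h$,
\begin{equation}\label{EqCeiling}
n\bigl(m(\theta+h/\sqrt n,\,v(\theta)+t/n)-(1-\delta)\bigr)\to f_t(h):=t-\tfrac12h^TVh .
\end{equation}

First let $R_n\in\cC$ be any sets, and define $K_n$ and $p_n$ by \eqref{EqKn} with $R_n$ in place of $\R_n$. Suppose that
\begin{equation}\label{EqHyp}
\limsup n\bigl(\lambda(R_n)-v(\theta)\bigr)\le t,\qquad\liminf K_n(h_n)>-\infty\ \text{ for some bounded sequence }h_n .
\end{equation}
Then $\liminf Q_\theta(R_n)\ge1-\delta$, so that $\rho(R_n,R_\theta)\to0$ by (A1), and $\ddot Q_\theta(R_n)\to-S$. By Taylor's theorem $K_n-p_n\to0$ locally uniformly. By \eqref{EqCeiling}, $K_n\le f_t+o(1)$ locally uniformly. The affine part of $p_n$ is thus bounded above on the unit ball around $h_n$ and bounded below at its center, so its coefficients are bounded. If $p$ is a limit point, then $f_t-p$ is a nonnegative quadratic polynomial with Hessian $M$. Hence $M$ is positive semidefinite, and $f_t-p$ attains its minimum $t-t'\ge0$ at some point $a$. This means that $p=p_{a,t'}$ with $t'\le t$.

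Second, every $p_{a,t}$ arises in this way. Choose $R_n$ of size at most $v(\theta)+t/n$ that attains $m(\theta+a/\sqrt n,v(\theta)+t/n)$ up to $n^{-2}$. Then $K_n(a)\to f_t(a)$, so \eqref{EqHyp} holds. For every limit point $p$ the nonnegative polynomial $f_t-p$ vanishes at $a$. Thus $K_n\to p_{a,t}$ locally uniformly. In particular sequences as in \eqref{EqHyp} exist, which proves the assertion on $M$. Since $p_{a,t}\le f_t$, the number $t(x)$ is finite.

Now fix a typical sequence with limit $x$. The posterior law of $h=\sqrt n(\vartheta-\theta)$ converges weakly to $N(x,\Sigma)$. The zero set of $p_{a,t}$ is a null set, because $S\ne0$. Hence $K_n\to p_{a,t}$ implies that $\Pi_n(G_{R_n})\to N(x,\Sigma)(p_{a,t}\ge0)$, and this limit is continuous in $t$. Applied to the sets of the preceding paragraph, this gives $\limsup n(s_n-v(\theta))\le t(x)$. By \eqref{EqBayes} and tightness, the functions $K_n$ belonging to $\R_n$ are nonnegative at some bounded sequence $h_n$. So $\R_n$ satisfies \eqref{EqHyp} with $t=t(x)$. Every limit point is some $p_{a,t'}$ with $t'\le t(x)$ and $N(x,\Sigma)(p_{a,t'}\ge0)\ge1-\alpha$. Strict inequality would persist for slightly smaller $t'$, contrary to the definition of $t(x)$.
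\end{proof}

The next lemma is modelled on the classical differentiability properties of semiconcave functions, in particular Alexandrov's theorem. We prove it directly, as (A) and (B) are assumed at a single point only.

\begin{lemma}\label{LemNull}
In the smooth parametric case there is a Lebesgue null set $N$, depending only on $(Q_\vartheta)$, $\cC$, $\lambda$ and $\delta$, such that the following holds for $\theta\notin N$.
\begin{itemize}
\item[\rm(i)] If $\theta$ is not critical and satisfies {\rm(A2)}, then the vectors $\dot Q_\theta(R)$, for $R\in\cO_\theta$, are positive multiples of each other.
\item[\rm(ii)] If $\theta$ is critical and satisfies {\rm(B2)}, then $v(\theta+u)-v(\theta)=o(\|u\|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For any $F\subset\RR^d$ let $N(F)$ be the set of $\theta\in F$ at which $\dist(\theta+u,F)$ is not $o(\|u\|)$. Such points are not density points of the closure of $F$, so $N(F)$ is a null set by Lebesgue's density theorem. For $z\in\mathbb{Q}^d$ and $j\in\mathbb{N}$ define
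\begin{align*}
D_{z,j}&=\{\pm rz': 0<r<1/j,\ \|z'-z\|\le1/j\},\\
F_{z,j}&=\{\theta\in\Theta:\theta+u\in\Theta\text{ and }v(\theta+u)<v(\theta)\text{ for all }u\in D_{z,j}\}.
\end{align*}
As $D_{z,j}$ is symmetric, no two points of $F_{z,j}$ differ by an element of $D_{z,j}$. Thus $\dist(\theta+rz,F_{z,j})\ge r/j$ for $\theta\in F_{z,j}$ and $0<r<1/j$, so that $F_{z,j}=N(F_{z,j})$ is a null set. With $F_0$ the set of critical parameters, we take $N=N(F_0)\cup\bigcup_{z,j}F_{z,j}$.

(i) Suppose that $R_1,R_2\in\cO_\theta$ have gradients $b_1,b_2$ that are not positive multiples of each other. A rational $z$ close to $b_1/\|b_1\|-b_2/\|b_2\|$ satisfies $b_1^Tz>0>b_2^Tz$. If $j$ is large, then for every $u\in D_{z,j}$ there is an $i$ with $Q_{\theta+u}(R_i)>1-\delta$. The same inequality holds for $R_i^t$ with $t<0$ close to zero, whence $v(\theta+u)<v(\theta)$. So $\theta\in F_{z,j}\subset N$.

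(ii) Recall that $v$ is continuous at $\theta$. For $x,y$ near $\theta$ with $v(x)>v(y)$, and $R\in\cO_y$, (B2) and Taylor's theorem give
$$-\tfrac12\kappa\bigl(v(x)-v(y)\bigr)\ge m(x,v(y))-(1-\delta)\ge\dot Q_y(R)^T(x-y)-C_0\|x-y\|^2 .$$
Hence there is a constant $C$ such that, for all $x,y$ near $\theta$,
\begin{equation}\label{EqSemi}
v(x)\le v(y)+C\|x-y\|^2\qquad\text{whenever }\sup_{R\in\cO_y}\dot Q_y(R)^T(x-y)\ge0 .
\end{equation}
The proviso always holds if $y\in F_0$.

Fix an integer $J\ge2$ and put $y=\theta+u$ and $r=\|u\|/J$. Since $\theta\in F_0\setminus N(F_0)$, for small $u$ every point within $2\|u\|$ of $\theta$ is at distance less than $r$ from $F_0$. Put $x_0=\theta$, and for $0<i<J$ choose $x_i\in F_0$ within $r$ of $\theta+iu/J$. Take $R\in\cO_y$ and a unit vector $\omega$ with $\dot Q_y(R)=\|\dot Q_y(R)\|\omega$, and choose $x_J\in F_0$ within $r$ of $y+r\omega$. Then $\dot Q_y(R)^T(x_J-y)\ge0$. So \eqref{EqSemi} applies in both directions to each pair of consecutive points in the chain $x_0,\dots,x_J,y$. These are at most $4r$ apart, and therefore
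$$|v(\theta+u)-v(\theta)|\le16C(J+1)J^{-2}\|u\|^2 .$$
As $J$ is arbitrary, the proof is complete.
\end{proof}

\begin{lemma}\label{LemClasses}
Let $\lambda=\mu$ be Lebesgue measure on $\RR^k$, and let $Q_\theta$ have a positive, continuous density. Let $\cC$ be either {\rm(a)} the class of all Borel sets of finite volume, or {\rm(b)} a nonempty class of convex bodies that is closed under translations, dilations and Hausdorff limits with nonempty interior. Then $\cO_\theta$ is nonempty and {\rm(A)} holds. If moreover $\Theta\subset\RR^d$ and $q_\vartheta(z)$ is positive and jointly continuous, then {\rm(B1)} implies {\rm(B2)}. In case {\rm(a)}, {\rm(B1)} holds if the sets $\{q_\theta=c\}$ have volume zero.
\end{lemma}

\begin{proof}
In both cases a set of content larger than $1-\delta$ can be shrunk, so that $m(\vartheta,v(\vartheta))=1-\delta$ once oracle regions exist. By Scheff\'e's lemma $m(\vartheta,\cdot)\to m(\theta,\cdot)$ uniformly. For (B2) it therefore suffices to prove
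\begin{equation}\label{EqSlope}
\frac{m(\vartheta,s')-m(\vartheta,s)}{s'-s}\to\kappa>0,\qquad\vartheta\to\theta,\quad s,s'\to v(\theta),
\end{equation}
since this also implies continuity of $v$ at $\theta$, as in Section~\ref{SecSetup}.

(a) Choose $c>0$ and a set $R$ of content $1-\delta$ with $\{q_\theta>c\}\subset R\subset\{q_\theta\ge c\}$. For every $R'\in\cC$,
\begin{equation}\label{EqExcess}
\int_{R\triangle R'}|q_\theta-c|=\bigl[1-\delta-Q_\theta(R')\bigr]+c\bigl[\lambda(R')-\lambda(R)\bigr].
\end{equation}
Thus the sets of this form are exactly the oracle regions, up to null sets, which proves the last assertion. For $R'=R_j$ as in (A1), all three terms in \eqref{EqExcess} must tend to zero. Since $\lambda\{0<|q_\theta-c|<\eps\}\to0$ as $\eps\to0$, the volume of $(R\triangle R_j)\cap\{q_\theta\ne c\}$ tends to zero. Then the volume of $R_j\cap\{q_\theta=c\}$ tends to that of $R\cap\{q_\theta=c\}$, so changing $R_j$ on a set of vanishing volume produces an oracle region. This proves (A1). For (A2) add a set of volume $t$, or remove a set of volume $|t|$ from the intersection of $R$ with a fixed large ball.

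The function $m(\vartheta,s)=\int_0^sq_\vartheta^*$, with $q_\vartheta^*$ the decreasing rearrangement, is concave in $s$. The function $q_\theta^*$ is positive, and has no jumps because $q_\theta$ is continuous on a connected space. So $m(\theta,\cdot)$ has a positive derivative at $v(\theta)$. When concave functions converge, their difference quotients over intervals shrinking to a point of differentiability of the limit converge to its derivative. This gives \eqref{EqSlope}.

(b) If convex bodies have content bounded away from zero, then their intersections with a fixed large ball have volume bounded away from zero, and hence contain balls of a fixed radius. If their volumes are bounded as well, then by convexity the bodies are uniformly bounded. By Blaschke's selection theorem a subsequence converges to a member of $\cC$, in Hausdorff distance and in $\rho$. This gives the existence of oracle regions and (A1). It also shows that $m(\vartheta,s)$ is attained, necessarily by a body of volume $s$. For (A2) let $R^t$ be the dilation of $R$ about an interior point $z_0$ that has volume $\lambda(R)+t$.

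Assume (B1), fix $z_0$ in the interior of $R_\theta$, and let $r(\omega)$ be the radial function of $R_\theta$ about $z_0$. In polar coordinates we see that, as $\vartheta\to\theta$, $t\to0$ and $R\to R_\theta$ in Hausdorff distance,
$$\frac{Q_\vartheta(R^t)-Q_\vartheta(R)}t\to\kappa:=\frac{\int q_\theta(z_0+r(\omega)\omega)\,r(\omega)^k\,d\omega}{\int r(\omega)^k\,d\omega}.$$
By the compactness above, the maximizers for $m(\vartheta,s)$ and $m(\vartheta,s')$ tend to $R_\theta$. For $s<s'$, dilating the first to volume $s'$ bounds the quotient in \eqref{EqSlope} below by $\kappa+o(1)$. Shrinking the second to volume $s$ gives the same upper bound.
\end{proof}

\begin{lemma}\label{LemTypical}
Let $T_n=T_n(X_n)\weak T$ in a metric space, and let $\Pr(T\in A)=1$. Suppose that real statistics $U_n$ tend to zero along every subsequence of data values for which $T_n$ converges to a point of $A$. Then $U_n=o_P(1)$. If $U_n$ is bounded along every such subsequence, then $U_n=O_P(1)$.
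\end{lemma}

\begin{proof}
This is the argument behind the extended continuous mapping theorem \cite{VW}. For $\eps>0$ let $F_j$ be the closure of $\{T_n(x): n\ge j,\ |U_n(x)|>\eps\}$. By assumption $\bigcap_jF_j$ does not meet $A$. By the portmanteau theorem $\limsup\Pr(|U_n|>\eps)\le\Pr(T\in F_j)$, which decreases to zero as $j\to\infty$. For the second assertion apply the first to $\eps_nU_n$, for an arbitrary sequence $\eps_n\to0$.
\end{proof}

\end{document}
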